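# Federated Learning with Per-Iteration Pure Differential Privacy at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact ADMM of Ryu and Kim makes every message of every agent $\bar\epsilon$-differentially private, and it converges at the rate $\mathcal O(1/(\bar\epsilon^2\sqrt T))$ on convex Lipschitz losses. We ask how fast any algorithm can converge under this privacy requirement. For $P$ agents holding $I$ records in total, and a model of dimension $d$, we obtain excess risk $\tilde{\mathcal O}(1/T+R)$ after $T$ iterations, where

$$R=\frac{\sqrt{dP}}{I\bar\epsilon\sqrt T}+\min\Big\{\frac{d\sqrt P}{I\bar\epsilon T},\ \sqrt{\frac{d}{I\bar\epsilon T}}\Big\}.$$

The losses need not be smooth, and the agents' data may be arbitrarily heterogeneous. We also prove that error $\Omega(\min\{1,R\})$ is unavoidable for agents of equal size when $T\bar\epsilon^2\le d/128$. The main algorithm uses the noise of the binary tree mechanism as the momentum of a Hamiltonian dynamics, which we analyze through its entropy.

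## 1 Introduction

This paper studies convex federated learning (FL) when each message sent to an untrusted server must satisfy pure differential privacy (DP) with budget $\bar\epsilon$. This is the guarantee targeted by Ryu and Kim [1]. We give an algorithm that meets it and converges faster than theirs, and we show that the privacy-dependent part of its rate is optimal up to logarithmic factors.

A per-iteration guarantee is more restrictive than a guarantee on the whole run, because budget cannot be saved for the iterations that need it. The usual way to meet it is to add independent noise to every subgradient, which leads to a rate of order $1/\sqrt T$. We show that the optimal dependence on $T$ has three phases, and that it is $1/T$ in the middle phase.

**Related Work.** Building on DP-ADMM [4], Theorem 2 of [1] bounds the expected error by a constant times $1/\sqrt T$. The constant contains $Pd\,U_3^2/\bar\epsilon^2$, where $U_3$ is the $\ell_1$-sensitivity of a subgradient. Later versions with multiple local updates [2, 3] retain the order $1/\sqrt T$ for convex losses. With tuned step sizes, subgradient descent with Laplace noise has error $\mathcal O(1/\sqrt T+d\sqrt P/(I\bar\epsilon\sqrt T))$.

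Lowy and Razaviyayn [5] and Gao et al. [6] obtain near-optimal rates without a trusted server under $(\epsilon,\delta)$-DP of the whole transcript. Their Gaussian messages do not satisfy pure DP. The exponential mechanism [7] and purification [8] attain the optimal pure-DP rate for a trusted curator, but they protect only the final model.

Several of our tools have earlier sources.

- The binary tree mechanism is from [9, 10]. It was applied to optimization in [11] and, with momentum for smooth losses, in [12].
- Momentum refreshment comes from Hamiltonian Monte Carlo [13]. Hamiltonian dynamics with resets and averaging are used for nonprivate optimization in [14]. Entropy combined with a position–velocity cross term is the basis of hypocoercivity estimates such as [15].
- Picard iteration is used to parallelize sampling in [16].
- Huber noise is from [17], clipping after a random rotation is used in [18], and coordinate sampling is used in [19].
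- Our lower bound adapts information bounds for local privacy [22, 23], fingerprinting [24], and padding [7].

**Contributions.** We establish the following results.

- A protocol that is $\bar\epsilon$-DP in every iteration and has error $\tilde{\mathcal O}(1/T+R)$ on all convex Lipschitz losses (Theorems 1 and 2). Up to logarithms, it reduces the privacy term of Laplace subgradient descent by a factor of at least $\min\{\sqrt T,\sqrt d\}$.
- A lower bound of order $\min\{1,R\}$ for all interactive protocols (Theorem 3).

**Organization and Notation.** Section 2 sets up the problem, Section 3 gives the algorithms and their analysis, and Section 4 gives the lower bound. The longer proofs are in the Appendix.

We write $[A]=\{1,\dots,A\}$, $\|\cdot\|$ for the Euclidean norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The Gaussian law with covariance $\sigma^2\mathbb I$ is $\mathcal N(m,\sigma^2)$. Clipping to $[-u,u]$ is denoted by $\mathrm{clip}_u$. We set $\Lambda=\ln(3dIT)$. Constants in $\mathcal O(\cdot)$ are universal, and $\tilde{\mathcal O}(\cdot)$ also hides powers of $\Lambda$.

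## 2 Federated Learning Model

**Distributed ERM.** Agent $p\in[P]$ holds a dataset $\mathcal D_p=(x_{p1},\dots,x_{pI_p})$ of public size $I_p\ge1$, and $I=\sum_pI_p$. The goal is empirical risk minimization (ERM):

$$F^*=\min_{w\in\mathcal W}F(w),\qquad F(w)=\frac1I\sum_{p=1}^P\sum_{i=1}^{I_p}\ell(w;x_{pi}).$$

Any regularizer is included in $\ell$. We write $w^*$ for a minimizer and $\Pi$ for the projection onto $\mathcal W$.

**Assumption 1.** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter at most $D$. For every possible record $x$, the function $\ell(\cdot;x)$ is convex and $L$-Lipschitz on $\mathcal W$.

By rescaling, we take $L=D=1$ in the algorithms and their analysis.

**Protocols.** The *history* consists of all past messages and the server's randomness, and it is known to all parties. In each of at most $T$ iterations, every agent draws a message from a distribution that depends on the history and its own data. The agents draw independently given the history. The output $\hat w\in\mathcal W$ is a function of the final history.

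**Definition 1.** A protocol is *$\bar\epsilon$-DP in every iteration* if the following holds for every iteration, agent $p$, and history. For any datasets $\mathcal D_p,\mathcal D_p'$ differing in one record, the corresponding message distributions $Q,Q'$ satisfy $Q(\mathcal S)\le e^{\bar\epsilon}Q'(\mathcal S)$ for all events $\mathcal S$.

**Smoothing.** For $\mu>0$, let $h_\mu(v)=\|v\|^2/(2\mu)$ if $\|v\|\le\mu$, and $h_\mu(v)=\|v\|-\mu/2$ otherwise. For $w\in\mathbb R^d$, define

$$\ell_\mu(w;x)=\min_{u\in\mathcal W}\{\ell(u;x)+h_\mu(w-u)\}.$$

Let $F_\mu$ be the average of $\ell_\mu$ over all records. The following properties are standard.

**Lemma 1.** *The function $\ell_\mu(\cdot;x)$ is convex and differentiable on $\mathbb R^d$. Its gradient has norm at most $1$ and is $(1/\mu)$-Lipschitz. Moreover, $F_\mu\le F$ on $\mathcal W$, and $F(\Pi w)\le F_\mu(w)+\mu/2$ for all $w\in\mathbb R^d$.*

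*Proof.* The conjugate of an infimal convolution is the sum of the conjugates, and $h_\mu^*$ equals $\mu\|\cdot\|^2/2$ on the unit ball and $+\infty$ outside it. So $\ell_\mu^*$ is $\mu$-strongly convex with domain in the unit ball, which gives the claims about the gradient. Taking $u=w$ gives $F_\mu\le F$ on $\mathcal W$. Finally, for $u\in\mathcal W$,

$$\ell(u;x)+h_\mu(w-u)\ge\ell(u;x)+\|\Pi w-u\|-\mu/2\ge\ell(\Pi w;x)-\mu/2.\qquad\square$$

## 3 Differentially Private Tree Dynamics

We first define a reference process that tolerates large Gaussian noise. We then show how to simulate it with messages that satisfy Definition 1. Throughout,

$$K=\lceil C_1\Lambda\rceil,\qquad\kappa=C_1\sqrt\Lambda,$$

where $C_1\ge1$ is a sufficiently large universal constant.

**Reference Process.** Let $N\ge2^9$ be a power of two, and set

$$J=1+\log_2N,\qquad\mu=(J^7N)^{-1/2},\qquad\eta=\mu/N,\qquad\gamma=1/(37J^3).$$

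A *block* is a dyadic subinterval of $[N]$. The blocks form a binary tree, and each $t\in[N]$ lies in exactly $J$ of them.

An *epoch* starts from a point $a\in\mathcal W$. It draws, independently, $w_0\sim\mathcal N(a,\mu^2/d)$ and a momentum $\xi_b\sim\mathcal N(0,N/d)$ for each block $b$. For $t=1,\dots,N$, it sets

$$v_{b,t}=\xi_b-\sum_{\tau\in b,\ \tau<t}g_\tau\quad(b\ni t),\qquad w_t=w_{t-1}+\eta\sum_{b\ni t}v_{b,t},\qquad g_t=\nabla F_\mu(w_t).\tag{1}$$

The epoch returns

$$a^+=\Pi\big((1-\gamma)w_N+\gamma\bar w\big),\qquad\bar w=\frac1N\sum_{t=1}^Nw_t.\tag{2}$$

The reference process runs $37J^4$ successive epochs from an arbitrary fixed point of $\mathcal W$.

Recursion (1) is a Hamiltonian dynamics with $J$ momenta, which are refreshed every $1,2,4,\dots,N$ steps. It is also a tree mechanism. To see this, let $S_b=\sum_{t\in b}g_t$. For a right child $b$, let $b^-$ be its left sibling and let $m_b<J$ be its number of strict ancestors. Define

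$$Y_b=\begin{cases}\xi_b-m_bS_{b^-}&\text{if $b$ is a right child,}\\ \xi_b&\text{otherwise.}\end{cases}\tag{3}$$

For $t\in b'$, the set $\{\tau\in b':\tau<t\}$ is the disjoint union of the blocks $b^-$ over right children $b$ with $t\in b\subsetneq b'$. Summing over $b'$ shows that

$$w_t=w_{t-1}+\eta\sum_{b\ni t}Y_b.\tag{4}$$

The iterates therefore depend on the data only through the sums $S_{b^-}$, each masked by a fresh momentum.

**Private Queries.** A *query* consists of a map $q$ from records to $\mathbb R^d$, a nominal norm bound $c$, and a noise level $s$. The map may depend on the history. The *Gaussian answer* to the query is

$$\frac1I\sum_{p,i}q(x_{pi})+\mathcal N(0,s^2/d).$$

To imitate this answer under pure DP, set

$$e=\frac{2\kappa^2\sqrt P}{I\bar\epsilon}\cdot\frac cs,\qquad r=\lceil e^2\rceil,\qquad\nu=s\sqrt{\frac r{dP}}.$$

The server draws a fresh Haar-distributed orthogonal matrix $O$. For each $l\in[d]$, agent $p$ sends $r$ independent copies of

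$$\frac1I\sum_{i=1}^{I_p}\mathrm{clip}_{\kappa c/\sqrt d}\big((Oq(x_{pi}))_l\big)+\nu\chi.\tag{5}$$

Here $\chi$ has density proportional to $e^{-\omega(z)}$, where $\omega(z)=z^2/2$ for $|z|\le\kappa$ and $\omega(z)=\kappa|z|-\kappa^2/2$ otherwise. The server averages the copies, sums over the agents, and applies $O^\top$. The result is the *answer*.

Each scalar (5) carries a *charge* $e/\sqrt r\le1$. Queries that are issued together form a *batch*. The scalars of a batch are sent in order, and a new iteration begins whenever the next scalar would take an agent's total charge in the current iteration above $1$.

**Parallel Steps.** Running (4) one step at a time would take $N$ batches per epoch. We reduce this to $\tilde{\mathcal O}(\sqrt N)$ by a noisy Picard iteration.

Let $M$ be the largest power of two with $M\le\sqrt N/(2J)$. We call the blocks of size $M$ *windows*. For a window $V$, let $\mathcal B(V)$ be the set of right children strictly contained in $V$.

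Suppose $Y_b$ has been fixed for all blocks outside $\mathcal B(V)$ that start in or before $V$. For $y=(y_b)_{b\in\mathcal B(V)}$, let $w_t(y)$ be the iterates obtained from (4) by putting $Y_b=y_b$ on $\mathcal B(V)$. Define

$$\Gamma_b(y;x)=-m_b\sum_{t\in b^-}\nabla\ell_\mu(w_t(y);x),\qquad b\in\mathcal B(V).$$

**Algorithm 1 (DP-Tree).** Start from a fixed $a\in\mathcal W$, repeat the following $37J^4$ times, and return $a$.

1. Draw $w_0\sim\mathcal N(a,\mu^2/d)$.
2. For each window $V$, from left to right:
   - (a) For each block $b$ that starts in $V$ and is not a right child, the server draws $Y_b\sim\mathcal N(0,N/d)$.
   - (b) At most one right child $b\supseteq V$ starts in $V$. If there is one, let $Y_b$ be the answer to the query
   $$q(x)=-m_b\sum_{t\in b^-}\nabla\ell_\mu(w_t;x),\qquad c=J|b|,\qquad s=\sqrt N.$$
   - (c) Set $y^0=0$. For $k=1,\dots,K$, issue one batch containing, for each $b\in\mathcal B(V)$, the query
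   $$q(x)=\Gamma_b(y^{k-1};x)-\Gamma_b(y^{k-2};x),\qquad c=4\kappa J|b|\,2^{-k},\qquad s=\sqrt{3N}\,2^{-k}.$$
   The second term of $q$ is omitted when $k=1$. Let $y^k_b$ be $y^{k-1}_b$ plus the answer.
   - (d) For each $b\in\mathcal B(V)$, the server draws $\zeta_b\sim\mathcal N(0,2^{-K}N/d)$ and sets $Y_b=y_b^K+\zeta_b$. It then computes $w_t$ for $t\in V$ from (4).
3. Replace $a$ by the point $a^+$ in (2).

When the budget is very small, a simpler method assembled from known tools is better.

**Algorithm 2 (DP-Sparse).** Run the accelerated stochastic method of Lan [20] on $F_\mu$ over $\mathcal W$, with $\mu=1/T$ and $T$ gradient calls. A call at $w$ takes one iteration.

1. The server draws a Haar matrix $O$. Independently for each $p$, it draws a uniform subset of $[d]$ of size $k_p=\min\{d,\lceil I_p\bar\epsilon\rceil\}$.
2. For each $l$ in its subset, agent $p$ sends $\frac1I\sum_i\mathrm{clip}_{\kappa/\sqrt d}((O\nabla\ell_\mu(w;x_{pi}))_l)$ plus independent Laplace noise of scale $2\kappa k_p/(I\bar\epsilon\sqrt d)$.
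3. The server fills the unreported coordinates with zeros, multiplies agent $p$'s vector by $d/k_p$, sums over $p$, and applies $O^\top$.

### 3.1 Privacy Analysis

The schedule of Algorithm 1 does not depend on the data. We first bound its length. Let

$$B=296KJ^5\sqrt N,\qquad\Omega=\frac{222\,\kappa^3KJ^6\sqrt{NP}}{I\bar\epsilon}.$$

**Proposition 1.** *The values $e$ of all queries in Algorithm 1 sum to at most $\Omega$. The algorithm uses at most $T$ iterations if*

$$B+2d(\Omega+\Omega^2)\le T.\tag{6}$$

*Proof.* See Appendix A.1. $\square$

**Theorem 1.** *Algorithms 1 and 2 are $\bar\epsilon$-DP in every iteration.*

*Proof.* Fix the history. Replacing one record changes the sum in (5) by at most $2\kappa c/(I\sqrt d)$. The log-density of $\nu\chi$ is $(\kappa/\nu)$-Lipschitz. So the privacy loss of one scalar is at most

$$\frac{2\kappa^2c}{I\nu\sqrt d}=\bar\epsilon\,\frac e{\sqrt r}.$$

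The noises are independent, and the charges within an iteration sum to at most $1$. In Algorithm 2, each of the $k_p$ scalars has sensitivity $2\kappa/(I\sqrt d)$ and hence privacy loss at most $\bar\epsilon/k_p$. $\square$

### 3.2 Convergence Analysis

The first proposition is the central step. It shows that the reference process attains the usual $1/\sqrt N$ rate, although every block carries noise of size $\sqrt N$.

**Proposition 2.** *The output $a$ of the reference process satisfies $\mathbb EF(a)-F^*\le223\sqrt{J/N}$.*

*Proof.* See Appendix A.2. $\square$

Energy conservation alone does not give this bound, because each of the $2N-1$ momenta injects energy comparable to the target accuracy. The dynamics also preserves volume, however, and Gaussians maximize entropy for a given second moment. As a result, the discarded momenta must carry away almost all the injected energy. This argument needs Gaussian noise, so we compare Algorithm 1 with the reference process in total variation.

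**Proposition 3.** *If (6) holds, the outputs of Algorithm 1 and the reference process are within total variation distance $1/T$.*

*Proof.* See Appendix A.3. $\square$

**Proposition 4.** *Algorithm 2 has expected excess risk*

$$\mathcal O\Big(\frac1T+\frac{\kappa\sqrt{dP}}{I\bar\epsilon\sqrt T}+\kappa\sqrt{\frac d{I\bar\epsilon T}}\Big).$$

*Proof.* See Appendix A.4. $\square$

**Theorem 2.** *Under Assumption 1, for every $T\in\mathbb N$ and $\bar\epsilon>0$, there is a protocol with at most $T$ iterations that is $\bar\epsilon$-DP in every iteration and satisfies, for all datasets,*

$$\mathbb EF(\hat w)-F^*\le C\Lambda^9LD\Big(\frac1T+R\Big),\qquad R=\frac{\sqrt{dP}}{I\bar\epsilon\sqrt T}+\min\Big\{\frac{d\sqrt P}{I\bar\epsilon T},\ \sqrt{\frac d{I\bar\epsilon T}}\Big\}.$$

*Here $C$ is a universal constant.*

*Proof.* Privacy follows from Theorem 1. If the second entry of the minimum is the smaller one, we use Algorithm 2 and Proposition 4.

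Otherwise, put $R_1=1/T+R$, and let $c_1\in(0,1]$ be a small universal constant. Take $N$ to be the largest power of two with $\sqrt N\le c_1/(\Lambda^{8.5}R_1)$. If there is no such $N\ge2^9$, then $\Lambda^9R_1$ exceeds a universal constant and any point of $\mathcal W$ satisfies the bound.

For this $N$ we have $N\le T^2$, so $J\le3\Lambda$. It follows that

$$B=\mathcal O(c_1T),\qquad\Omega=\mathcal O\Big(\frac{c_1\sqrt P}{I\bar\epsilon R_1}\Big).$$

The two privacy terms in $R_1$ give $d\Omega=\mathcal O(c_1T)$ and $d\Omega^2=\mathcal O(c_1^2T)$. Thus (6) holds when $c_1$ is small enough. The excess risk never exceeds $1$, so Propositions 2 and 3 bound its expectation by $223\sqrt{J/N}+1/T=\mathcal O(\Lambda^9R_1)$. $\square$

**Remark 1.** The output is a single feasible model, so the consensus term in Theorem 2 of [1] does not arise. Algorithm 1 does more work per iteration than that method. Each agent evaluates $\tilde{\mathcal O}(N)$ smoothed gradients per record in total, each through a proximal subproblem. A message may also contain more than $d$ numbers.

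## 4 Lower Bound

In this section each agent holds $n$ records, so $I=nP$. We take $\mathcal W$ to be the unit ball and $\ell(w;x)=-\langle w,x\rangle$ with $\|x\|\le1$. Other values of $L$ and $D$ follow by scaling.

**Proposition 5.** *Let $k\in[n]$, and suppose that $T\min\{k\bar\epsilon,k^2\bar\epsilon^2\}\le H\le d/128$. For every $T$-iteration protocol that is $\bar\epsilon$-DP in every iteration, there are datasets on which*

$$\mathbb EF(\hat w)-F^*\ge\frac k{8n}\min\Big\{1,\sqrt{\frac d{8PH}}\Big\}.$$

*Proof.* See Appendix A.5. $\square$

**Theorem 3.** *Suppose that $T\bar\epsilon^2\le d/128$. For every $T$-iteration protocol that is $\bar\epsilon$-DP in every iteration, there are datasets on which*

$$\mathbb EF(\hat w)-F^*\ge c_0LD\min\{1,R\},$$

*where $c_0>0$ is universal.*

*Proof.* Let

$$k^*=\frac1{\bar\epsilon}\max\Big\{\frac d{128T},\sqrt{\frac d{128T}}\Big\}.$$

Then $T\min\{k^*\bar\epsilon,(k^*\bar\epsilon)^2\}=d/128$, and the hypothesis gives $k^*\ge1$.

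If $k^*\ge n$, we apply Proposition 5 with $k=n$ and $H=T\min\{n\bar\epsilon,n^2\bar\epsilon^2\}$. In this case

$$\sqrt{\frac d{PH}}=\max\Big\{\sqrt{\frac d{I\bar\epsilon T}},\frac{\sqrt{dP}}{I\bar\epsilon\sqrt T}\Big\}\ge\frac R2.$$

If $k^*<n$, we apply it with $k=\lfloor k^*\rfloor\ge k^*/2$ and $H=d/128$. The resulting bound is at least

$$\frac{k^*}{16n\sqrt P}\ge\frac1{2048}\max\Big\{\frac{d\sqrt P}{I\bar\epsilon T},\frac{\sqrt{dP}}{I\bar\epsilon\sqrt T}\Big\}\ge\frac R{4096}.\qquad\square$$

**Remark 2.** For $1\le n\bar\epsilon\le d$, the cost of privacy has three phases.

| Iterations | Order of $R$ |
|---|---|
| $T\le d/(n\bar\epsilon)$ | $\sqrt{d/(n\bar\epsilon PT)}$ |
| $d/(n\bar\epsilon)\le T\le d$ | $d/(n\bar\epsilon T\sqrt P)$ |
| $T\ge d$ | $\sqrt d/(n\bar\epsilon\sqrt{PT})$ |

For example, let $P$ be fixed and $n\bar\epsilon=d$. The bounds for Laplace subgradient descent and for Algorithm 2 are both at least $1/\sqrt T$ in order. Theorem 2 gives $\tilde{\mathcal O}(1/T)$ for $T\le d$ and $\tilde{\mathcal O}(1/\sqrt{dT})$ for $T\ge d$.

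**Remark 3.** We have $1/T\le R$ whenever $I\bar\epsilon\le\sqrt{dPT}$ or $I\bar\epsilon\le d\min\{\sqrt P,T\}$. In these cases, and under the hypothesis of Theorem 3, the minimax risk is $LD\min\{1,R\}$ up to a factor $\mathcal O(\Lambda^9)$.

In the remaining cases we do not prove that the term $1/T$ is necessary. It matches the nonprivate lower bound of [25], which holds in high dimension for a restricted class of algorithms. The hypothesis $T\bar\epsilon^2\le d/128$ excludes only runs so long that the composed guarantee permits a leak of order $d$ nats about a single record.

## 5 Conclusion

We determined, up to logarithmic factors, the privacy-dependent part of the convergence rate for convex FL when every message satisfies pure DP. The upper bound covers nonsmooth losses and heterogeneous agents. It comes from simulating a Hamiltonian dynamics whose momenta are the privacy noise.

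The results are theoretical, and the logarithmic factor in Theorem 2 is large. Reducing that factor, shortening the messages, and finding the exact nonprivate term in moderate dimension remain open.

## References

[1] M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM. arXiv:2106.06127, 2021.

[2] M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM with multiple local updates. arXiv:2202.09409, 2022.

[3] M. Ryu and K. Kim. Differentially private distributed convex optimization. arXiv:2302.14514, 2023.

[4] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong. DP-ADMM: ADMM-based distributed learning with differential privacy. *IEEE Trans. Inf. Forensics Secur.*, 2020.

[5] A. Lowy and M. Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. *ICLR*, 2023.

[6] C. Gao, A. Lowy, X. Zhou, and S. J. Wright. Private heterogeneous federated learning without a trusted server revisited. *ICML*, 2024.

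[7] R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.

[8] Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.

[9] C. Dwork, M. Naor, T. Pitassi, and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

[10] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 2011.

[11] P. Kairouz et al. Practical and private (deep) learning without sampling or shuffling. *ICML*, 2021.

[12] Q. Zhang, H. Tran, and A. Cutkosky. Differentially private online-to-batch for smooth losses. *NeurIPS*, 2022.

[13] R. M. Neal. MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*, 2011.

[14] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, and A. Wibisono. Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time. arXiv:2606.17260, 2026.

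[15] J. Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

[16] N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.

[17] R. A. Gowtham et al. Introducing the Huber mechanism for differentially private low-rank matrix completion. arXiv:2206.07910, 2022.

[18] D. Levy et al. Learning with user-level privacy. *NeurIPS*, 2021.

[19] W.-N. Chen, P. Kairouz, and A. Özgür. Breaking the communication-privacy-accuracy trilemma. *NeurIPS*, 2020.

[20] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 133:365–397, 2012.

[21] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[22] J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

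[23] L. P. Barnes, W.-N. Chen, and A. Özgür. Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[25] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

## A Appendix

### A.1 Proof of Proposition 1

An epoch has $N/M\le4J\sqrt N$ windows, and each window uses at most $K+1\le2K$ batches. So the $37J^4$ epochs use at most $B$ batches.

In an epoch, each block $b$ gives rise to at most $K$ queries, each with $c/s\le3\kappa J|b|/\sqrt N$. Since $\sum_b|b|=JN$, the ratios $c/s$ sum to at most $3\kappa KJ^2\sqrt N$ per epoch. Multiplying by $37J^4\cdot2\kappa^2\sqrt P/(I\bar\epsilon)$ gives $\sum e\le\Omega$.

The $dr$ scalars that an agent sends for one query have total charge $de\sqrt r\le d(e+e^2)$. Within a batch, any two consecutive iterations carry total charge greater than $1$. A batch therefore takes at most one iteration more than twice its total charge. Summing over batches and using $\sum e^2\le\Omega^2$ proves the claim. $\square$

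### A.2 Proof of Proposition 2

We analyze one epoch, conditionally on its starting point $a$. Let $\xi_b'=\xi_b-S_b$ be the momentum of block $b$ at the end of that block. Define

$$\rho_b=\frac{\mathbb E\|\xi_b'\|^2}N,\qquad\Psi=\sum_b(\rho_b-1-\ln\rho_b).$$

Every summand of $\Psi$ is nonnegative. We show that a large $\Psi$ forces progress at $w_N$, and that a small $\Psi$ makes $\bar w$ nearly optimal.

**Energy.** Telescoping within a block gives

$$\|\xi_b'\|^2-\|\xi_b\|^2=\sum_{t\in b}\big(\|g_t\|^2-2\langle v_{b,t},g_t\rangle\big).$$

We sum over $b$ and use (1), the bound $\|g_t\|\le1$, and convexity:

$$\begin{aligned}\frac\eta2\sum_b\big(\|\xi_b'\|^2-\|\xi_b\|^2\big)&=\frac{\eta J}2\sum_t\|g_t\|^2-\sum_t\langle g_t,w_t-w_{t-1}\rangle\\&\le\frac{\mu J}2+F_\mu(w_0)-F_\mu(w_N).\end{aligned}$$

By Lemma 1, $\mathbb EF_\mu(w_0)\le F(a)+\mu$. Hence

$$\mathbb EF_\mu(w_N)\le F(a)+\mu+\frac{\mu J}2-\frac\mu2\sum_b(\rho_b-1).\tag{7}$$

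**Entropy.** Consider a state $(w,(v_b)_b)$ that starts at $(w_0,(\xi_b)_b)$. Step $t$ of (1) first adds $\eta\sum_{b\ni t}v_b$ to $w$. It then subtracts $\nabla F_\mu(w)$ from each $v_b$ with $b\ni t$. Both maps are shears, so they are bijections that preserve Lebesgue measure. The final state $(w_N,(\xi_b')_b)$ therefore has the same differential entropy as the initial state.

A random vector $X\in\mathbb R^d$ has entropy at most $\frac d2\ln(2\pi\mathrm e\,\mathbb E\|X\|^2/d)$, with equality for centered isotropic Gaussians. Entropy is also subadditive and invariant under translation. The initial state is a product of isotropic Gaussians, so

$$\ln\frac{\mathbb E\|w_N-a\|^2}{\mu^2}+\sum_b\ln\rho_b\ge0.$$

Since $\|v_{b,t}\|_{L^2}\le\sqrt N+N$, we have $\|w_N-a\|_{L^2}\le\mu+\eta NJ\cdot2N\le3\mu JN$. It follows that $\sum_b\ln\rho_b\ge-2\ln(3JN)\ge-4J$, and so $\sum_b(\rho_b-1)\ge\Psi-4J$. Substituting in (7) gives

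$$\mathbb EF_\mu(w_N)\le F(a)-\frac\mu2\Psi+4\mu J.\tag{8}$$

**The average iterate.** For $\rho>0$ we have $\rho\le2(\rho-1-\ln\rho)+2\ln2$. Thus $\rho_b\le2(1+\Psi)$ for every $b$. Since $S_b=\xi_b-\xi_b'$, both $\|\xi_b\|_{L^2}$ and $\|S_b\|_{L^2}$ are at most

$$A:=3\sqrt{N(1+\Psi)}.$$

A proper initial segment of a block is a disjoint union of at most $J-1$ blocks. Writing $G_t=\sum_{\tau<t}g_\tau$, we obtain

$$\|G_t\|_{L^2}\le(J-1)A,\qquad\|v_{b,t}\|_{L^2}\le JA,\qquad\|w_t-w_{t-1}\|_{L^2}\le\eta J^2A.$$

In particular, $\|w_N-w^*\|_{L^2}\le2+N\eta J^2A$. Summation by parts gives

$$\sum_{t=1}^N\langle g_t,w_t-w^*\rangle=\langle S_{[N]},w_N-w^*\rangle-\sum_{t=1}^N\langle G_t,w_t-w_{t-1}\rangle.$$

We now use convexity, $F_\mu(w^*)\le F^*$, and the Cauchy–Schwarz inequality:

$$\mathbb EF_\mu(\bar w)-F^*\le\frac{2A}N+\eta J^3A^2\le2\eta J^3A^2+\frac1{\eta J^3N^2}.$$

By the choice of $\mu$ and $\eta$, the last term equals $\mu J^4$. Therefore

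$$\mathbb EF_\mu(\bar w)-F^*\le18\mu J^3\Psi+19\mu J^4.\tag{9}$$

**Contraction.** The choice $\gamma=1/(37J^3)$ gives $(1-\gamma)/2\ge18\gamma J^3$. So when we combine (8) and (9) with weights $1-\gamma$ and $\gamma$, the coefficient of $\Psi$ is nonpositive. By convexity and Lemma 1,

$$\mathbb EF(a^+)-F^*\le(1-\gamma)\big(F(a)-F^*\big)+6\mu J.$$

The initial gap is at most $1$. After $J/\gamma=37J^4$ epochs, the expected gap is at most

$$\exp(-J)+\frac{6\mu J}\gamma\le\frac1N+222\sqrt{\frac JN}\le223\sqrt{\frac JN}.\qquad\square$$

### A.3 Proof of Proposition 3

Condition (6) implies that $N\le T^2$, that $J\le3\Lambda$, and that $r\le T$ for every query. The *Gaussian run* is Algorithm 1 with every answer replaced by the Gaussian answer. We compare it first with Algorithm 1 and then with the reference process.

**Contraction within a window.** Fix a window $V$. Write $\|y\|_\infty=\max_b\|y_b\|$, and let $\Gamma(y)$ be the average of $(\Gamma_b(y;x))_{b\in\mathcal B(V)}$ over all records.

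By (4), $\|w_t(y)-w_t(y')\|\le\eta JM\|y-y'\|_\infty$ for $t\in V$. Lemma 1 and the bound $M\le\sqrt N/(2J)$ then give

$$\|\Gamma_b(y;x)-\Gamma_b(y';x)\|\le\frac{J|b|}{2\sqrt N}\|y-y'\|_\infty\le\frac14\|y-y'\|_\infty.\tag{10}$$

Also, $\|\Gamma_b(y;x)\|\le J|b|\le\sqrt N/2$.

In the Gaussian run the queries telescope, so

$$y^k=\Gamma(y^{k-1})+\xi^1+\dots+\xi^k,$$

where the $\xi_b^k\sim\mathcal N(0,3\cdot4^{-k}N/d)$ are independent. Let $\Delta_k=\|y^k-y^{k-1}\|_\infty$. Then

$$\Delta_1\le\frac{\sqrt N}2+\|\xi^1\|_\infty,\qquad\Delta_k\le\frac{\Delta_{k-1}}4+\|\xi^k\|_\infty\quad(k\ge2).$$

By induction, for any $\lambda\ge1$,

$$\|\xi^k\|_\infty\le\lambda\sqrt{3N}\,2^{-k}\ \text{ for all }k\quad\Longrightarrow\quad\Delta_k\le4\lambda\sqrt N\,2^{-k}\ \text{ for all }k.\tag{11}$$

The same implication holds with expectations on both sides.

**Algorithm 1 and the Gaussian run.** Suppose the clipping in (5) is removed and $\chi$ is replaced by a standard normal variable. Then the answer has exactly the Gaussian law, and its noise is independent of $O$ and the past. We realize the Gaussian run in this way, with the same server randomness as Algorithm 1. Three events can separate the two runs.

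First, the scalar noises may differ. We have $\omega(z)\le z^2/2$, and $\int e^{-\omega}\le\sqrt{2\pi}+2e^{-\kappa^2/2}/\kappa$. Hence $\chi$ can be coupled to equal a standard normal variable, except with probability $e^{-\kappa^2/2}$. A query uses at most $dPT$ such variables.

Second, the noise of a Gaussian answer may have norm greater than $\kappa s$. This has probability at most $2de^{-\kappa^2/2}$ per query. If it never happens, then (11) holds with $\lambda=\kappa$ for $k\le K$. By (10), every query in step 2(c) with $k\ge2$ then satisfies

$$\|q(x)\|\le\frac{J|b|}{2\sqrt N}\Delta_{k-1}\le4\kappa J|b|\,2^{-k}=c.$$

The other queries always satisfy $\|q(x)\|\le J|b|\le c$.

Third, some coordinate of $Oq(x_{pi})$ in the Gaussian run may exceed $\kappa\|q(x_{pi})\|/\sqrt d$ in absolute value. The matrix $O$ is independent of $q$. By concentration on the sphere, this has probability at most $2dIe^{-\kappa^2/2}$ per query.

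If none of these events occurs, no clipping is active, and the two runs coincide by induction over the batches. There are at most $37J^4KN$ queries. So the runs differ with probability at most

$$37J^4KN\cdot5dIT\,e^{-\kappa^2/2}\le\frac1{2T},$$

provided that $C_1$ is large enough.

**The Gaussian run and the reference process.** Generate both processes window by window. Given the same past, steps 1, 2(a), 2(b), and 3 of the Gaussian run have the same conditional laws as in the reference process, by (3) and (4). It remains to compare the laws of $(Y_b)_{b\in\mathcal B(V)}$, conditionally on everything generated before step 2(c). We may assume that $\mathcal B(V)$ is nonempty. It has $M-1$ elements.

Let $\sigma=\sqrt{N/d}$. By (3), the reference vector $y^*$ is the solution of

$$y^*=\Gamma(y^*)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2).$$

The solution is unique by (10). Extend the sequences $\xi^k$ and $y^k$ to all $k\ge1$. Since $\sum_{k\ge1}3\cdot4^{-k}=1$, we may take $\xi=\sum_{k\ge1}\xi^k$.

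We have $\mathbb E\|\xi^k\|_\infty\le\sqrt M\sqrt{3N}\,2^{-k}$. The expectation form of (11) gives $\mathbb E\Delta_k\le4\sqrt{MN}\,2^{-k}$. Hence $y^k$ converges almost surely, its limit is $y^*$, and

$$\mathbb E\|y^K-y^*\|\le4M\sqrt N\,2^{-K}.$$

The Gaussian run uses $y^K+\zeta$, where $\zeta\sim\mathcal N(0,2^{-K}\sigma^2)$ is independent of the rest. Conditioning on the $\xi^k$ and comparing two shifted Gaussians gives

$$d_{\rm TV}(y^K+\zeta,\ y^*+\zeta)\le\frac{\mathbb E\|y^K-y^*\|}{2\cdot2^{-K/2}\sigma}\le2M\sqrt d\,2^{-K/2}.\tag{12}$$

Next we remove $\zeta$. The component $\Gamma_b(y)$ depends only on those $y_{b'}$ for which $b'$ starts before $b$. So $\Phi(y)=y-\Gamma(y)$ is a triangular bijection that preserves Lebesgue measure. It follows that $y^*$ has density $f=\varphi\circ\Phi$, where $\varphi$ is the density of $\xi$.

By (10), $\Phi$ is $2\sqrt M$-Lipschitz in the Euclidean norm. Thus $f$ is Lipschitz, and

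$$\int\|\nabla f\|\le2\sqrt M\int\|\nabla\varphi\|\le\frac{2\sqrt M\sqrt{dM}}\sigma.$$

Using $\int|f(y-z)-f(y)|\,dy\le\|z\|\int\|\nabla f\|$ and $\mathbb E\|\zeta\|\le2^{-K/2}\sigma\sqrt{dM}$, we obtain

$$d_{\rm TV}(y^*+\zeta,\ y^*)\le\frac12\,\mathbb E\|\zeta\|\int\|\nabla f\|\le dM^{3/2}2^{-K/2}.\tag{13}$$

By (12) and (13), each window can be coupled with failure probability at most $3dM^22^{-K/2}$. There are $37J^4N/M$ windows. The total failure probability is therefore at most $111J^4dN^22^{-K/2}$, which is at most $1/(2T)$ when $C_1$ is large enough. Adding the two comparisons proves the proposition. $\square$

### A.4 Proof of Proposition 4

We use the following result of Lan [20]. Let a convex function have a $\beta$-Lipschitz gradient on a compact convex set of diameter at most $1$. Suppose each gradient estimate is conditionally unbiased, with mean squared error at most $\sigma^2$. After $T$ calls, the accelerated stochastic method returns a feasible point with expected gap $\mathcal O(\beta/T^2+\sigma/\sqrt T)$.

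Consider Algorithm 2 without clipping. Its gradient estimate is unbiased. Agent $p$'s share of $\nabla F_\mu$ has norm at most $I_p/I$, and the agents' errors are independent given $O$. So the mean squared error is at most

$$\sum_{p=1}^P\Big[\Big(\frac d{k_p}-1\Big)\frac{I_p^2}{I^2}+\frac{8\kappa^2dk_p}{I^2\bar\epsilon^2}\Big]\le9\kappa^2\Big(\frac d{I\bar\epsilon}+\frac{dP}{I^2\bar\epsilon^2}\Big).$$

Here we used that $k_p\le I_p\bar\epsilon+1$, and that either $k_p=d$ or $k_p\ge I_p\bar\epsilon$. Lan's bound with $\beta=1/\mu=T$, together with Lemma 1, gives the stated rate for the run without clipping.

By concentration on the sphere, clipping would change that run with probability at most $2dITe^{-\kappa^2/2}\le1/T$. This adds at most $1/T$ to the expected excess risk. $\square$

### A.5 Proof of Proposition 5

Let $\delta=\min\{1,\sqrt{d/(8PH)}\}$, and draw $\theta$ uniformly from $(-\delta,\delta)^d$. Given $\theta$, draw independent vectors $X_1,\dots,X_P\in\{-1,1\}^d$, each with independent coordinates and mean $\theta$. Agent $p$ receives $k$ copies of $X_p/\sqrt d$ and $n-k$ zero records. With $\bar X=\frac1P\sum_pX_p$,

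$$F(\hat w)-F^*=\frac k{n\sqrt d}\big(\|\bar X\|-\langle\bar X,\hat w\rangle\big).\tag{14}$$

**Information in the history.** Fix $\theta$, write $\mathbb E_\theta$ for the conditional expectation, and let $Z$ be the final history.

Changing $X_p$ changes at most $k$ records and affects only agent $p$'s message distributions. By group privacy, each of these distributions changes by a factor of at most $e^{k\bar\epsilon}$. Two such distributions have Kullback–Leibler divergence at most $\min\{k\bar\epsilon,k^2\bar\epsilon^2\}$, since $\epsilon$-DP implies divergence at most $\min\{\epsilon,\epsilon^2/2\}$ [21].

By the chain rule, the laws of $Z$ under two values of $X_p$, with the other vectors fixed, have divergence at most $H$. Since the $X_p$ are independent, convexity of the divergence shows that the mutual information between $X_p$ and $Z$ is at most $H$.

Let $u_p=\mathbb E_\theta[X_p-\theta\mid Z]$. The divergence from a product law is at least the sum of the divergences of the marginals. Applying Pinsker's inequality to each coordinate gives $\mathbb E_\theta\|u_p\|^2\le2H$.

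The likelihood of $Z$ is a product of $P$ factors, and the $p$th factor depends on the data only through $X_p$. So the $X_p$ remain independent given $Z$. For $p\ne p'$, it follows that

$$\mathbb E_\theta\langle u_p,u_{p'}\rangle=\mathbb E_\theta\langle X_p-\theta,X_{p'}-\theta\rangle=0.$$

Thus $u=\sum_pu_p$ satisfies

$$\mathbb E_\theta\|u\|^2\le2PH.\tag{15}$$

**Correlation with the output.** The output $\hat w$ is a function of $Z$ and has norm at most $1$. By (15),

$$\mathbb E\langle\bar X-\theta,\hat w\rangle=\frac1P\,\mathbb E\langle u,\hat w\rangle\le\sqrt{\frac{2H}P}\le\frac{\delta\sqrt d}8.$$

The last inequality follows from $H\le d/128$ for either value of $\delta$.

The function $\theta\mapsto\mathbb E_\theta\hat w_l$ is a polynomial. Differentiating the law of the $X_p$ gives

$$\frac\partial{\partial\theta_l}\mathbb E_\theta\hat w_l=\frac{\mathbb E_\theta[\hat w_lu_l]}{1-\theta_l^2},$$

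where $u_l$ is the $l$th coordinate of $u$. We integrate by parts in $\theta_l$ and use $(\delta^2-\theta_l^2)/(1-\theta_l^2)\le\delta^2$:

$$\mathbb E\langle\theta,\hat w\rangle=\sum_l\mathbb E\Big[\frac{\delta^2-\theta_l^2}2\,\frac\partial{\partial\theta_l}\mathbb E_\theta\hat w_l\Big]\le\frac{\delta^2}2\,\mathbb E\|u\|\le\frac{\delta^2}2\sqrt{2PH}\le\frac{\delta\sqrt d}4.$$

Finally, Jensen's inequality gives $\mathbb E\|\bar X\|\ge\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d=\delta\sqrt d/2$. The expectation of (14) is therefore at least

$$\frac k{n\sqrt d}\,\delta\sqrt d\Big(\frac12-\frac14-\frac18\Big)=\frac{k\delta}{8n}.$$

Some realization of the datasets attains this bound. $\square$
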